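# Emptying Times and Convergence Criteria for Queues in a Uniformly Mixing Interactive Random Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Markovian queue whose arrival and service rates depend on a random environment, and whose length in turn determines the generator of the environment. We assume that the joint process is positive recurrent, and that the environment mixes uniformly in its initial state and in the queue length. The feedback is otherwise arbitrary: no product form, reversibility or monotonicity is required. We show that the rates of convergence to stationarity are then governed by the birth–death chain obtained by averaging the arrival and service rates in steady state. The tail of the emptying time is bounded above and below by one explicit function, up to constants, a linear change of time and an exponentially small term. For every log-concave rate function, we give a necessary and sufficient condition for convergence at that rate in averaged total variation, again up to a linear change of time. In particular, if the service rate is bounded away from zero and infinity, the process is exponentially ergodic if and only if the hazard rate of the stationary queue length is bounded away from zero.

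## 1. Introduction

In this paper we study how fast a queue in an interactive random environment approaches its steady state when the interaction has no special algebraic form. Let $N(t)\in\mathbb Z_+$ be the queue length, also called the *level*, and let $Z(t)\in D$ be the environment. The process $X=(N,Z)$ has generator

$$\mathcal Lf(n,z)=\lambda_n(z)\big(f(n+1,z)-f(n,z)\big)+\mu_n(z)\big(f(n-1,z)-f(n,z)\big)+\mathcal A_nf(n,z),\tag{1.1}$$

where the Markov generator $\mathcal A_n$ acts on $z$.

Pang, Sarantsev, Belopolskaya and Suhov [20] considered $\mathcal A_n=\beta_n\rho^{-n}(z)\mathcal A$, with $\rho=\lambda/\mu$. This choice makes the stationary distribution explicit. They proved exponential convergence when the environment couples uniformly fast and the queue is dominated by one stable $M/M/1$ queue. They describe the rate of convergence for a general $\mathcal A_n$ as a much harder problem, and they also ask about subgeometric rates.

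We treat the general generator (1.1) under two assumptions. The first is that $X$ is positive recurrent, with stationary distribution $\pi$. The second is a Doeblin condition: at every level, the environment has probability at least $p$ of forgetting its past in bounded time and before the queue moves. The rates may vanish, and the queue may be overloaded in some environment states. For bounded rates, the second assumption follows from the coupling hypothesis of [20], imposed uniformly at all levels instead of at level zero only.

The answer involves just two sequences:

$$\bar\pi_n=\mathbb P_\pi(N\ge n),\qquad r_n=\sum_{k=1}^n\frac1{\varphi_k}.$$

Here $\varphi_k$ is the stationary rate of jumps from level $k$ to level $k-1$. Under the two assumptions we obtain the following criteria.

| Convergence in total variation | holds if and only if |
|---|---|
| uniform in the initial state | $\sum_n\bar\pi_n/\varphi_n<\infty$ |
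| exponential, from every initial state | $\sup_n\bar\pi_nr_n<\infty$ |
| at rate $\exp(-\varkappa t^a)$ for some $\varkappa>0$, where $0<a<1$ | $\sup_n\bar\pi_nr_n\,(\log(e/\bar\pi_n))^{1-1/a}<\infty$ |
| at rate $t^{-a}$, where $a>0$ | $\sup_n\bar\pi_n^{1+1/a}r_n<\infty$ |

In the last two lines the distance is averaged over an initial state drawn from $\pi$. The table comes from a two-sided estimate for the time needed to empty the queue, with constants depending only on $p$ (Theorem 3.1), and from a criterion covering all log-concave rate functions (Theorem 3.2).

The sequences $\bar\pi_n$ and $r_n$ are those of the *flow-equivalent* birth–death chain, whose rates are $\mathbb E_\pi[\lambda_n(Z)\mid N=n]$ and $\mathbb E_\pi[\mu_n(Z)\mid N=n]$. It is classical that this chain reproduces the stationary queue length. We show that, under uniform mixing, it also reproduces the rates of convergence. This holds although $N$ need not be Markov and the environment need not be faster than the queue.

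### 1.1. Literature review

Product-form stationary distributions in interactive environments are found in [19, 20, 21]. The papers [20, 21] give sufficient conditions for exponential or polynomial convergence in such models, and [19] gives conditions for positive recurrence without product form. Flow-equivalent aggregation goes back to Chandy, Herzog and Woo [6].

For birth–death chains, the exponential criterion above is due to Miclo [16] and Chen [7]. It rests on reversibility and on Muckenhoupt's form of the Hardy inequality [17]. The uniform criterion is also recorded in [7]. For slower rates in dimension one, see [2, 14].

For *level-independent* chains with finitely many phases, geometric and polynomial ergodicity are characterized by stationary tails in [15], building on [12]. Walks on a strip are studied in [3] for random level-dependent coefficients and in [11] for asymptotically homogeneous ones. Lyapunov functions give upper and lower bounds in great generality [4, 8], but must be constructed for each model. We know of no earlier criteria of the above kind for general level-dependent feedback, even with a finite environment.

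Several of our tools are known. We use splitting [18], Kac's moment formula [9], and Brown's observation that geometric sums are "new worse than used" [5]. The proof of Proposition 2.2 is related to the decomposition method of [13] and to the comparison of capacities under a sector condition in [10]. Lemma 4.2 is a variant of classical renewal estimates; see [18, 22].

### 1.2. Notation

We write $P^t$ for the transition kernel of $X$, and $\|\nu\|_{\rm TV}=\sup_A|\nu(A)|$. The letters $c\in(0,1]$ and $C\ge1$ denote constants that depend only on $p$ and may change from line to line. The relation $f\asymp g$ means that $f/g$ is bounded away from zero and infinity.

### 1.3. Organization of the paper

Section 2 describes the model and estimates its crossing rates. Section 3 states and proves the main results. Auxiliary lemmas are proved in Section 4, and Section 5 lists what remains open.

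## 2. A queue in a uniformly mixing interactive environment

### 2.1. The joint Markov process

Let $D$ be a Polish space. Each $\mathcal A_n$ generates a conservative, right-continuous strong Markov process on $D$, with kernel $P_n^t$. The functions $\lambda_n,\mu_n\ge0$ are measurable, $\mu_0=0$, and $\Lambda_n:=\sup_z(\lambda_n(z)+\mu_n(z))<\infty$. We also allow $Z$ to jump at arrivals and departures, according to arbitrary kernels. These kernels play no role below.

**Assumption 2.1.** The process $X$ is non-explosive and positive Harris recurrent. Its stationary distribution satisfies $\pi_n:=\pi(\{n\}\times D)>0$ for all $n$.

**Assumption 2.2.** There are $p\in(0,1)$, times $t_n\in(0,1]$ with $t_0=1$, and probability measures $\kappa_n$ on $D$ such that, for all $(n,z)$,

$$\mathbb P_{(n,z)}\big(N(s)=n\text{ for all }s\le t_n,\ Z(t_n)\in\cdot\big)\ge p\,\kappa_n(\cdot).\tag{2.1}$$

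The condition $t_0=1$ fixes the unit of time. Put $\alpha_n=\delta_n\otimes\kappa_n$. For $n\ge1$ define

$$\varphi_n=\int_D\mu_n(z)\,\pi(\{n\},dz),\qquad \bar\pi_n=\sum_{k\ge n}\pi_k,$$

$$r_n=\sum_{k=1}^n\frac1{\varphi_k},\qquad S_n=\sum_{k=1}^n\frac{\bar\pi_k}{\varphi_k},\qquad B_n=\bar\pi_nr_n,\qquad B_n^*=\max_{1\le k\le n}B_k.$$

Assumption 2.1 gives $\varphi_n>0$ for $n\ge1$. We set $\varphi_0=r_0=S_0=0$. Finally, let

$$\tau=\inf\{t\ge0:N(t)=0\},\qquad q(t)=\mathbb P_\pi(\tau>t).$$

### 2.2. On Assumption 2.2

The following lemma is proved in the Appendix.

**Lemma 2.1.** *Suppose there are $s_n>0$ with $\sup_ns_n(1+\Lambda_n)<\infty$ and*

$$\|P_n^{s_n}(z,\cdot)-P_n^{s_n}(z',\cdot)\|_{\rm TV}\le1/10\quad\text{for all }n,z,z'.$$

*Then Assumption 2.2 holds after a change of the unit of time.*

**Example 2.1** (*Congestion changes the speed of the environment*). Let $\mathcal A_n=v_n(z)\mathcal A$, where $v_n$ is continuous and $\inf_{n,z}v_n(z)/(1+\Lambda_n)>0$.

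If $\mathcal A$ generates a nondegenerate reflected diffusion on a compact interval, Lemma 2.1 applies. Indeed, two independent copies meet before the lower one reaches the right endpoint, and the time change divides this hitting time by at least $\min_zv_n(z)$.

If $\mathcal A$ generates a finite irreducible chain, let $z_n$ minimize $v_n$. With probability bounded below, the environment reaches $z_n$ within time $1/v_n(z_n)$ and then stays there for that long. This again gives (2.1) in a suitable unit of time.

The models of [20, 21] have $v_n=\beta_n/\rho_n$, where $\rho_n=\prod_{k=1}^n\lambda_{k-1}/\mu_k$. There

$$\pi_n=\Xi^{-1}\int\rho_n\,d\nu,\qquad\varphi_n=\Xi^{-1}\int\mu_n\rho_n\,d\nu,$$

with $\nu$ invariant for $\mathcal A$ and $\Xi$ a normalizing constant. For these models all our criteria are explicit in the coefficients.

**Example 2.2** (*Level-dependent quasi-birth–death processes*). Let $D$ be finite and let all transition rates be bounded. Suppose each level has a state that can be reached from the whole level, without leaving it, through transitions whose rates exceed a fixed positive number. Then Assumption 2.2 holds with $t_n=1$. This covers the base-stock queueing–inventory systems of [19] with bounded rates, including those with perishable items, which in general have no product form.

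### 2.3. Regeneration

We cut time into *trials*. A trial that begins at level $n$ ends at the next jump of $N$ or after time $t_n$, whichever comes first. The next trial then begins.

By (2.1) and splitting [18], each trial can be declared *successful* with conditional probability exactly $p$, given the history before it. A successful trial at level $n$ contains no jump of $N$ and lasts $t_n$. Its final state has distribution $\alpha_n$ and is independent of that history.

Let $Y_j$ be the state at the end of the $j$th trial, replaced by the symbol $\alpha_n$ if this trial was successful at level $n$. We call $\alpha_n$ an *atom* and regard it as a point of level $n$. Then $Y$ is a Markov chain whose level changes by at most one per step. Its kernel satisfies

$$Q(y,\{\alpha_n\})=p\,\mathbf 1\{y\text{ has level }n\}.\tag{2.2}$$

Let $\zeta$ be the time at which the first successful trial at level $0$ ends. The visits to $\alpha_0$ cut the path of $N$ into i.i.d. *cycles*. A cycle spends mean time at most $1/p$ at level $0$, and $\pi_0>0$, so $1\le\mathbb E_{\alpha_0}\zeta<\infty$. For a functional $\xi$ of one cycle, put

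$$\mathbf n[\xi]=\mathbb E_{\alpha_0}[\xi]\big/\mathbb E_{\alpha_0}[\zeta].$$

By the ergodic theorem, $N$ under $\mathbb P_\pi$ is the stationary version of this regenerative process [1, Chapter VI]. Hence the $\mathbf n$-mean time at level $n$ is $\pi_n$. The $\mathbf n$-mean number of jumps $n\to n-1$ is $\varphi_n$, and the same holds for jumps $n-1\to n$. If $\ell_1,\ell_2,\dots$ are the lengths of the busy periods in a cycle, then

$$q(t)=\mathbf n\Big[\sum_i(\ell_i-t)_+\Big].\tag{2.3}$$

Let $m(\cdot)$ be the $\mathbf n$-mean occupation measure of $Y$, and let $m_n$ be its mass on level $n$. This measure is invariant for $Q$, so $m(\{\alpha_n\})=pm_n$. Counting time and jumps at level $n$ gives

$$pt_nm_n\le\pi_n\le t_nm_n,\qquad\varphi_n+\varphi_{n+1}\le m_n.\tag{2.4}$$

### 2.4. Crossing rates

For $j<n$, let $F(j,n)$ be the $\mathbf n$-mean number of upcrossings from level $j$ to level $n$. For a birth–death chain, the series law for resistances gives $F(j,n)=1/(r_n-r_j)$. The next result shows that this law survives the feedback.

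**Proposition 2.2.** *Under Assumptions 2.1 and 2.2,*

$$\frac p9\le(r_n-r_j)\,F(j,n)\le\frac9p,\qquad0\le j<n.$$

*Proof.* Write $F=F(j,n)$ and $R=r_n-r_j$. Both marginals of $J(dy,dy')=m(dy)Q(y,dy')$ equal $m$. For bounded functions supported on finitely many levels, set

$$\mathcal E(f,g)=\int f\,(g-Qg)\,dm,\qquad\|g\|^2=\int g^2dm,\qquad\|\nabla g\|^2=\iint(g(y')-g(y))^2\,dJ.$$

Then $\|\nabla g\|^2=2\mathcal E(g,g)$ and $\|\nabla g\|\le2\|g\|$.

Let $h(y)$ be the probability that $Y$, started at $y$, is at a level $\le j$ before it is at a level $\ge n$. Count each upcrossing at its last departure from level $j$. Since $h=Qh$ strictly between levels $j$ and $n$, we get

$$F=\mathcal E(f,h)\tag{2.5}$$

for every bounded $f$ equal to $1$ on levels $\le j$ and to $0$ on levels $\ge n$. In particular, $\|\nabla h\|^2=2F$.

Let $\bar h$ equal $h_k:=h(\alpha_k)$ on level $k$, and put $g=h-\bar h$. Keeping only the transitions (2.2) in $\|\nabla h\|^2$, we obtain $\|g\|^2\le2F/p$. Therefore $\|\nabla\bar h\|\le\|\nabla h\|+2\|g\|\le3\sqrt{2F/p}$. On the other hand, by the Cauchy–Schwarz inequality,

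$$\|\nabla\bar h\|^2=2\sum_{k=j+1}^n\varphi_k(h_{k-1}-h_k)^2\ge2/R.$$

This proves the lower bound.

For the upper bound, let $f=(r_n-r_k)/R$ on level $k$ for $j\le k\le n$, extended as in (2.5). The flows in the two directions between adjacent levels are equal, so

$$\mathcal E(f,\bar h)=\sum_{k=j+1}^n\varphi_k\,\frac{h_{k-1}-h_k}{\varphi_kR}=\frac1R,\qquad\|\nabla f\|^2=\frac2R.$$

Because the marginals of $J$ agree,

$$\mathcal E(f,g)=\iint(f(y')-f(y))\,g(y')\,dJ\le\|\nabla f\|\,\|g\|.$$

Now (2.5) gives $FR\le1+2\sqrt{FR/p}$, and hence $FR\le9/p$. ∎

From now on, $K=9/p^3$. For $k,l\ge1$, let $G(k,l)$ be the mean number of visits of $Y$ to $\alpha_l$ before $\alpha_0$, starting from $\alpha_k$ and counting the initial visit.

**Lemma 2.3.** *We have*

$$t_l\,G(k,l)\le K\pi_l\,r_{k\wedge l}.\tag{2.6}$$

*Moreover, from any state of level $\ge k\ge1$, the mean total duration of the successful trials at level $k$ before $\tau$ is at least $\pi_kr_k/K$.*

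*Proof.* Let $\gamma_k$ be the $\mathbf n$-measure of cycles that visit $\alpha_k$. Consider a busy period that reaches level $k$. With probability $p^2$, both its first trial at level $k$ and the first trial after its end are successful. A cycle contains at most one such busy period. Hence $\gamma_k\ge p^2F(0,k)\ge1/(Kr_k)$.

The strong Markov property gives $\gamma_kG(k,l)\le pm_l$ and $G(k,l)\le G(l,l)=pm_l/\gamma_l$. With (2.4), this proves (2.6).

Let $G^0_k$ be the mean number of visits to $\alpha_k$ before level $0$, starting from $\alpha_k$. Then $pm_k\le F(0,k)G^0_k$. From a level $\ge k$, the chain makes a trial at level $k$ before $\tau$. So the mean duration in question is at least

$$p\,t_kG_k^0\ge p^2\pi_k/F(0,k)\ge\pi_kr_k/K.\qquad∎$$

## 3. Explicit rates of convergence

### 3.1. Outline of the method

Define

$$\Phi(t)=\sup_{n\ge1}\ \bar\pi_n\exp\Big(-\frac{(t-S_n)_+}{B_n}\Big),\qquad\Psi(t)=\max\big(\Phi(t),e^{-t}\big).\tag{3.1}$$

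Each term of $\Phi$ describes one way to stay busy for a long time. With probability $\bar\pi_n$ the queue starts at level $n$ or higher. The descent then takes time at least of order $S_n$, and escape from these levels occurs at a rate at most of order $1/B_n$. We show that no other scenario contributes more.

The upper bound applies Kac's moment formula with the kernel (2.6), which is symmetric although $X$ need not be reversible. The lower bound finds geometric sums inside a busy period. A coupling then transfers the upper bound to the distances

$$d(t)=\int\pi(dx)\,\|P^t(x,\cdot)-\pi\|_{\rm TV},\qquad d_0(t)=\|\alpha_0P^t-\pi\|_{\rm TV}.$$

### 3.2. Main statements

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, there are constants $c,C>0$, depending only on $p$, such that for all $t\ge0$,*

$$c\,\Phi(Ct)\le\mathbb P_\pi(\tau>t)\le C\,\Psi(ct),\tag{3.2}$$

$$d(t)+d_0(t)\le C\,\Psi(ct).\tag{3.3}$$

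Let $H:\mathbb R_+\to\mathbb R_+$ be concave, nondecreasing and unbounded, with $H(0)=0$. We say that $f$ *decays at rate* $H$ if there is $M<\infty$ such that $f(t)\le Me^{-H(t/M)}$ for all $t\ge0$.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, if one of the functions $d$, $d_0$, $q$, $\Phi$ decays at rate $H$, then all four do.*

The next result concerns individual initial states.

**Theorem 3.3.** *Let Assumptions 2.1 and 2.2 hold, and let $x=(n,z)$.*

*(a) If $B:=\sup_kB_k<\infty$, then*

$$\|P^t(x,\cdot)-\pi\|_{\rm TV}\le C\exp\Big(\frac{S_n-ct}{1+B}\Big)\le Ce^ne^{-ct/(1+B)}.$$

*(b) If $\sum_k(1-p)^k/\pi_k<\infty$, then $\|P^t(x,\cdot)-\pi\|_{\rm TV}\le M_n\Psi(ct)$, where $M_n<\infty$ does not depend on $z$ or $t$.*

**Corollary 3.4.** *Let Assumptions 2.1 and 2.2 hold.*

*(a) $X$ is exponentially ergodic, meaning that $\sup_te^{\varkappa t}\|P^t(x,\cdot)-\pi\|_{\rm TV}<\infty$ for some $\varkappa>0$ and every $x$, if and only if $\sup_nB_n<\infty$.*

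*(b) For $0<a\le1$, $d$ decays at rate $H(t)=t^a$ if and only if $\sup_nB_n(\log(e/\bar\pi_n))^{1-1/a}<\infty$.*

*(c) For $a>0$, $d(t)=O(t^{-a})$ if and only if $\sup_n\bar\pi_n^{1/a}B_n<\infty$.*

*(d) $\sup_x\|P^t(x,\cdot)-\pi\|_{\rm TV}\to0$ if and only if $\sup_nS_n<\infty$.*

*(e) Suppose $0<\mu_*\le\mu_n(z)\le\mu^*<\infty$ for all $n\ge1$ and $z$. Put $M=\sup_{n\ge1}\bar\pi_n/\pi_n$. Then $M/\mu^*\le\sup_nB_n\le M^2/\mu_*$. In particular, $X$ is exponentially ergodic if and only if $M<\infty$.*

**Remark 3.1** (*The flow-equivalent chain*). Consider the birth–death chain with birth rates $\varphi_{n+1}/\pi_n$ and death rates $\varphi_n/\pi_n$. Since $F(0,n)\to0$, Proposition 2.2 gives $r_n\to\infty$. Hence this chain is positive recurrent with stationary distribution $(\pi_n)$. By (2.4), it satisfies Assumption 2.2 with $e^{-1/p}$ in place of $p$. It has the same function $\Phi$ as $X$, so by Theorem 3.2 the two processes admit exactly the same rates $H$.

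**Remark 3.2** (*Lower bounds on the distance*). Dropping the requirement $N>0$ on the interval $(s,s+t)$ gives $q(s+2t)\le q(s)q(t)+d(t)$. By iteration,

$$k\,d(t)\ge q((2k+1)t)-q(t)^{k+1},\qquad k\ge1.$$

Combine this with Theorem 3.1, for large $t$. Taking $k=1$ shows that $\Phi(t)\asymp t^{-a}$ implies $d(t)\asymp t^{-a}$. Taking a large fixed $k$ shows that, for $0<a<1$, $-\log\Phi(t)\asymp t^a$ implies $-\log d(t)\asymp t^a$.

**Example 3.1.** Let Assumptions 2.1 and 2.2 hold, with service rates bounded as in Corollary 3.4(e).

- If $\pi_n\asymp n^{-b}$ with $b>1$, then $B_n\asymp S_n\asymp n^2$ and $d(t)\asymp t^{-(b-1)/2}$.
- If $\pi_n\asymp\exp(-n^b)$ with $0<b<1$, then $B_n\asymp n^{2-2b}$, $S_n\asymp n^{2-b}$ and $-\log d(t)\asymp t^{b/(2-b)}$.
- If $\pi_n\asymp2^{-\lfloor\sqrt n\rfloor^2}$, the queue length has exponential moments, but $X$ is not exponentially ergodic. Thus the light-tail criterion of [15] does not extend to level-dependent models.

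**Example 3.2** (*Uniformity in $n$ cannot be dropped*). Let $D=\{+,-\}$. In state $+$ there are only arrivals, and in state $-$ only services, each at rate $1$. The environment switches from $+$ to $-$ at rate $3/n$ at level $n\ge1$. It switches back only at level $0$, at rate $1$. Each $\mathcal A_n$ is uniformly ergodic.

A busy period reaches level $n$ with probability $6/(n(n+1)(n+2))$. Hence $\pi_n\asymp\varphi_n\asymp n^{-3}$ and $\Phi(t)\asymp t^{-1}$. But a busy period goes straight up and then straight down, so $q(t)=O(t^{-2})$, and (3.2) fails.

### 3.3. Proof of Theorem 3.1

Steps 1–3 prove the upper bound in (3.2), Steps 4–5 the lower bound, and Steps 6–7 the bound (3.3). Elementary properties of $\Phi$ are collected in Lemma 4.1.

For $I\subseteq\{1,2,\dots\}$, let $W(I)$ be the total duration of the successful trials at levels in $I$ before $\zeta$. Write $W_n=W(\{1,\dots,n\})$ and $W=W(\{1,2,\dots\})$.

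*Step 1. Exponential moments.* We claim that for $0<\theta\le1/(16KB_n^*)$ and $k\ge1$,

$$\mathbb E_{\alpha_k}e^{\theta W_n}\le e^{4K\theta S_{k\wedge n}},\qquad\mathbf n\big[W(I)\,e^{\theta W_n}\big]\le e^{1+8K\theta S_n}\sum_{k\in I}\pi_k.\tag{3.4}$$

By (2.4), $t_l\le\pi_l/(p\varphi_l)\le B_l/p$. So for $1\le l\le n$ we have $\theta t_l\le1$ and $e^{\theta t_l}\le1+2\theta t_l$. Define

$$\mathcal Kg(k)=2K\theta\sum_{l=1}^nr_{k\wedge l}\,\pi_l\,g(l),\qquad\phi=\sum_{j\ge0}\mathcal K^j1.$$

Bound $e^{\theta W_n}$ by the product of the factors $1+2\theta t_l$ over the relevant visits to atoms, and expand this product. The Markov property and (2.6) give $\mathbb E_{\alpha_k}e^{\theta W_n}\le\phi(k)$.

Similarly, consider time-ordered tuples of distinct visits to $\alpha_{l_1},\dots,\alpha_{l_j}$ within a cycle. Their $\mathbf n$-mean number, multiplied by $t_{l_1}\cdots t_{l_j}$, is at most

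$$\pi_{l_1}\cdots\pi_{l_j}\prod_{i=1}^{j-1}Kr_{l_i\wedge l_{i+1}}.$$

In $W(I)e^{\theta W_n}$, single out the visit counted in $W(I)$, and bound its own exponential factor by $e$. Expand the factors before and after it. Since $r_{k\wedge l}$ is symmetric,

$$\mathbf n\big[W(I)e^{\theta W_n}\big]\le e\sum_{k\in I}\pi_k\,\phi(k)^2.$$

It remains to bound $\phi$. Put $\psi(k)=\prod_{j=1}^{k\wedge n}(1+4K\theta\bar\pi_j/\varphi_j)$, with $\psi(0)=1$. By Lemma 4.1(b), for $1\le k\le l\le n$,

$$\psi(l)/\psi(k-1)\le e^{4K\theta(S_l-S_{k-1})}\le(e\bar\pi_k/\bar\pi_l)^{1/4}.$$

Consequently,

$$\sum_{l=k}^n\pi_l\psi(l)\le\psi(k-1)\,(e\bar\pi_k)^{1/4}\int_0^{\bar\pi_k}x^{-1/4}dx\le2\bar\pi_k\psi(k-1).$$

For $1\le k\le n$, it follows that

$$\mathcal K\psi(k)-\mathcal K\psi(k-1)=\frac{2K\theta}{\varphi_k}\sum_{l=k}^n\pi_l\psi(l)\le\psi(k)-\psi(k-1).$$

Both functions are constant for $k\ge n$, and $\mathcal K\psi(0)=0$. Hence $1+\mathcal K\psi\le\psi$. Iterating, we get $\phi(k)\le\psi(k)\le e^{4K\theta S_{k\wedge n}}$, which proves (3.4).

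*Step 2. The tail of $W$.* We classify cycles by the median level of their successful trials. Fix $t>0$ and put $\varepsilon=\Phi(t)$. For $u\in\{1,2,4,\dots\}$, let

$$I_u=\{k\ge1:\bar\pi_k>\varepsilon e^u\}.$$

This is a finite initial interval, and it is empty for large $u$. Its complement $I_u^c$ in $\{1,2,\dots\}$ has stationary probability at most $\varepsilon e^u$.

By Lemma 4.1(a), $S_k+uB_k\le t$ for $k\in I_u$. So if $I_u$ is nonempty, (3.4) applies with $n=\max I_u$ and $\theta=u/(16Kt)$. By Markov's inequality,

$$\mathbf n\big[W(I_{2u}^c);\ W(I_u)\ge64Kt\big]\le\varepsilon e^{2u}\,e^{1+u/2-4u}=\varepsilon e^{1-3u/2}.$$

Suppose $W\ge128Kt$. If $W(I_1)<W/2$, then $W\le2W(I_1^c)$. Otherwise there is a largest $u$ with $W(I_u)\ge W/2$. For this $u$, we have $W(I_u)\ge64Kt$ and $W\le2W(I_{2u}^c)$. Therefore

$$\mathbf n[W;\ W\ge128Kt]\le2e\varepsilon\Big(1+\sum_ue^{-3u/2}\Big)\le8\,\Phi(t).\tag{3.5}$$

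*Step 3. The tail of the cycle length.* Let $\Delta$ be the duration of a trial at level $n$. Since $t_n\le1$, conditionally on the past,

$$\mathbb E\exp\big(p\Delta/2-t_n\mathbf 1_{\rm success}\big)\le e^{pt_n/2}\big(1-p(1-e^{-t_n})\big)\le1.$$

Exactly one successful trial at level $0$ is completed by time $\zeta$. So optional stopping gives, for every initial distribution,

$$\mathbb E\exp(p\zeta/2-W-1)\le1.\tag{3.6}$$

In particular, $\mathbb E_{\alpha_0}[e^{p\zeta/4};W\le p\zeta/4]\le e$. Put $\chi(s)=\mathbf n[\zeta;\zeta>s]$. Splitting according to whether $W>p\zeta/4$, and using (3.5), we get

$$\chi(s)\le\frac4p\,\mathbf n[W;W>ps/4]+e\sup_{x\ge s}xe^{-px/4}\le C\,\Psi(cs).\tag{3.7}$$

By (2.3), $q\le\chi$. This proves the upper bound in (3.2).

*Step 4. A lower bound involving $B_n$.* We show that for every $n\ge1$,

$$q(t)\ge p^2\bar\pi_n\exp\Big(-\frac{9t}{p^4B_n}\Big).\tag{3.8}$$

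Within each busy period, list the visits to the atoms $\alpha_k$ with $k\ge n$. Call a listed visit a *record* if its level is below those of all earlier listed visits. Let $w_k$ be the $\mathbf n$-mean number of records at level $k$.

If the first listed visit has level $n+j$, the busy period has at most $j+1$ records. The first listed level can be $n+j$ or more only if the first trials at levels $n,\dots,n+j-1$ all fail. Thus

$$\sum_kw_k\le F(0,n)\sum_{j\ge0}(1-p)^j\le\frac9{p^2r_n}.\tag{3.9}$$

Call an excursion of $Y$ from $\alpha_k$ back to $\alpha_k$ *good* if it avoids level $0$ and the atoms $\alpha_n,\dots,\alpha_{k-1}$. To a record at level $k$, attach the time interval formed by the consecutive good excursions that immediately follow it. Let $\sigma_k$ have the law of the length of this interval, and put $s_k=\mathbb E\sigma_k\in(0,\infty)$. The intervals attached to different records are disjoint and lie inside the busy period. Hence, by (2.3),

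$$q(t)\ge\sum_kw_k\,\mathbb E(\sigma_k-t)_+.\tag{3.10}$$

Once the accumulated length of the good excursions exceeds $t$, the remaining length is an independent copy of $\sigma_k$. So $g(t)=\mathbb E(\sigma_k-t)_+$ satisfies $g(t)\ge s_k\mathbb P(\sigma_k>t)=-s_kg'(t)$ almost everywhere. It follows that

$$\mathbb E(\sigma_k-t)_+\ge s_ke^{-t/s_k}.\tag{3.11}$$

Now take any listed visit, say to $\alpha_l$. Let $k\le l$ be the level of the latest record at or before it. All excursions from $\alpha_k$ completed since that record are good. The current excursion, which starts now if $l=k$, cannot enter the forbidden set before another trial at level $k$ is made. It is therefore good with conditional probability at least $p$.

The duration of a good excursion is at least the sum of $t_l$ over its listed visits. Here we count the initial visit and not the final one; both are at level $k$. With (2.4), this gives

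$$M:=\sum_kw_ks_k\ge p\sum_{l\ge n}t_l\,pm_l\ge p^2\bar\pi_n.$$

By (3.10), (3.11) and Jensen's inequality, $q(t)\ge M\exp(-t\sum_kw_k/M)$. This bound increases with $M$, so (3.9) yields (3.8).

*Step 5. A lower bound involving $S_n$.* We claim that

$$q(cS_n)\ge c\,\bar\pi_n.\tag{3.12}$$

If $S_n\le2B_n$, this follows from (3.8). Otherwise $S':=\sum_{k<n}\pi_kr_k\ge S_n/2$, by Lemma 4.1(b).

Start from any state of level $\ge n$. Let $V\le\tau$ be the total duration of the successful trials at levels $1,\dots,n-1$ before $\tau$. Lemma 2.3 gives $S'/K\le\mathbb EV\le KS'$. Applying the Markov property at the earlier of two visits, we also get $\mathbb EV^2\le2KS'\,\mathbb EV$. By the Paley–Zygmund inequality,

$$\mathbb P\big(V>S'/(2K)\big)\ge1/(8K^2).$$

Integration over the initial state proves (3.12).

Now use (3.12) when $t\le2S_n$. When $t>2S_n$, use (3.8) and $t-S_n>t/2$. In both cases the $n$th term of $\Phi(t)$ is at most $Cq(ct)$. This completes the proof of (3.2).

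*Step 6. One copy empties often.* Fix $t>0$ and put $\varepsilon=\Psi(t)<1$. By (3.7) and Lemma 4.1(d),

$$\chi(x)\le A(e^{-\gamma x}+\varepsilon)\quad\text{for all }x\ge0,\qquad\gamma:=c\,t^{-1}\log(1/\varepsilon)\le1,$$

where $A\ge1$ depends only on $p$. Set

$$L=1+\log(160A),\qquad h=L/\gamma,\qquad s=\gamma^{-1}\log(1/\varepsilon),\qquad T=10Ls/p.$$

Our goal is $d(Ct)+d_0(Ct)\le C\varepsilon$. We may therefore assume $\varepsilon\le e^{-L}$. Then $1\le h\le s\le T/20$, and $\chi(x)\le2Ae^{-\gamma x}$ for $x\le s$.

We claim that, under both $\mathbb P_{\alpha_0}$ and $\mathbb P_\pi$, with probability at least $1-C\varepsilon$,

$$\mathrm{Leb}\{u\in[0,T]:N\text{ vanishes somewhere in }[u,u+h]\}\ge2T/3.\tag{3.13}$$

Call a cycle *short* if $\zeta\le h$, *medium* if $h<\zeta\le s$, and *long* otherwise. The stationary version also has an initial delay, which exceeds $s$ with probability $\mathbf n[(\zeta-s)_+]\le2A\varepsilon$.

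Since $\mathbf n[\zeta]=1$, we have $\mathbf n[\zeta;\zeta\le h]=1-\chi(h)\ge1/2$. By Wald's identity for $\zeta\wedge h$, the mean number of cycles that begin in $[0,T]$ is at most $4T/\mathbb E_{\alpha_0}\zeta$. So one of them is long with probability at most $4T\chi(s)/s\le C\varepsilon$.

For medium cycles, integration by parts gives

$$\mathbf n\big[\zeta e^{\zeta/h};h<\zeta\le s\big]\le e\chi(h)+\frac1h\int_h^se^{x/h}\chi(x)\,dx\le4Ae^{1-L}=\frac1{40}.$$

Put $\xi=\zeta\mathbf 1_{\{h<\zeta\le s\}}-\frac1{10}\zeta\mathbf 1_{\{\zeta\le h\}}$. We use $e^x-1\le xe^x$, and $e^{-x}-1\le-x/2$ on $[0,1]$, to get

$$h\,\mathbf n[e^{\xi/h}-1]\le\frac1{40}-\frac1{20}\cdot\frac12=0.$$

By the maximal inequality for nonnegative supermartingales, the partial sums of $\xi$ over successive cycles ever exceed $T/10$ with probability at most $e^{-T/(10h)}\le\varepsilon$.

Outside these exceptional events, the part of $[0,T]$ not covered by short cycles has measure at most

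$$s+T/10+(T+h)/10\le T/3.$$

Every cycle ends at level $0$, so (3.13) follows.

*Step 7. The coupling.* Take two copies of $X$ with independent initial states. The first starts from $\pi$, and the second from $\pi$ or $\alpha_0$. While their levels differ, let them move independently.

When both are at level $n$, make an *attempt*. That is, run both for time $t_n$, coupled so that their final states agree with probability at least $p$. This is possible by (2.1). If the final states agree, the copies move together afterwards. Otherwise the procedure continues.

With probability at least $1-C\varepsilon$, both copies satisfy (3.13). The two sets in (3.13) then have an intersection $U$ of measure at least $T/3$.

Suppose also that the copies have not merged by time $T+h+1$. For every $u\in U$, some attempt begins in $[u-1,u+h]$. Otherwise the copies would move independently, at different levels, throughout $[u,u+h]$. Independent queues almost surely do not jump simultaneously, so the longer queue would remain longer and could not vanish.

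Hence at least $T/(3(h+1))\ge T/(6h)$ attempts have failed. This has probability at most $(1-p)^{T/(6h)}\le\varepsilon$. Since $T+h+1\le Ct$, the coupling inequality gives $d(Ct)+d_0(Ct)\le C\Psi(t)$. This is (3.3). ∎

### 3.4. Proofs of the remaining statements

*Proof of Theorem 3.2.* By concavity, $H(t)\le H(1)(1+t)$, so $e^{-t}$ decays at rate $H$. By Theorem 3.1, the decay of $\Phi$ implies that of the other three functions, and the decay of $q$ implies that of $\Phi$. Since $\pi=\pi P^1\ge p\pi_0\alpha_0$, we have $d_0\le d/(p\pi_0)$. It remains to pass from $d_0$ to $q$.

The chain $X(0),X(1),\dots$ satisfies $P^1((0,z),\cdot)\ge p\alpha_0$. Splitting this minorization produces a renewal process. A renewal occurs at time $k\ge1$ with probability $p$ if $N(k-1)=0$, and never otherwise. Its renewal sequence is

$$u_0=1,\qquad u_k=p\,\mathbb P_{\alpha_0}(N(k-1)=0).$$

With $u=p\pi_0$, we have $|u_k-u|\le d_0(k-1)$. So $|u_k-u|$ decays at rate $H$, and the mean inter-renewal time is $1/u$.

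Under $\mathbb P_\pi$ the renewal process is stationary. It has no renewal in $\{1,\dots,k+1\}$ with probability $g_k$, in the notation of Lemma 4.2. This event contains $\{\tau>k\}$. Thus $q(k)\le g_k$, and Lemma 4.2 finishes the proof. ∎

*Proof of Theorem 3.3.* The state $X(\zeta)$ has law $\alpha_0$ and is independent of $\zeta$. Hence

$$\|P^t(x,\cdot)-\pi\|_{\rm TV}\le\mathbb P_x(\zeta>t/2)+d_0(t/2).\tag{3.14}$$

The first successful trial is preceded by exactly $j$ failures with probability $p(1-p)^j$. In that case it takes place at a level at most $n+j$ and ends by time $j+1$.

(a) Put $\theta=p/(16K(1+B))$. By (3.4) and monotone convergence, $\mathbb E_{\alpha_k}e^{\theta W}\le e^{4K\theta S_k}$ for $k\ge1$. Also, $S_{k}-S_{k-1}\le B$. Therefore

$$\mathbb E_xe^{\theta W}\le e^{1+4K\theta S_n}\sum_{j\ge0}p(1-p)^je^{pj/4}\le Ce^{S_n/(1+B)}.$$

By (3.6) and Jensen's inequality, $\mathbb E_xe^{\theta(p\zeta/2-W-1)}\le1$. The Cauchy–Schwarz inequality now gives $\mathbb E_xe^{p\theta\zeta/4}\le Ce^{S_n/(1+B)}$. By Lemma 4.1(c), $\Psi(t)\le e^{1-t/(1+B)}$. Insert these bounds and (3.3) in (3.14), and note that $S_n\le nB$.

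(b) For $k\ge1$, consider the successful trials at level $k$ after which the cycle lasts more than $t$. Their $\mathbf n$-mean total duration is at least $p\pi_k\mathbb P_{\alpha_k}(\zeta>t)$, by (2.4), and at most $\chi(t)$. Hence

$$\mathbb P_x(\zeta>2t)\le(1-p)^{t-1}+\chi(t)\sum_{k\ge1}\frac{(1-p)^{k-n}}{p\pi_k}.$$

Now apply (3.3), (3.7) and (3.14). ∎

*Proof of Corollary 3.4.* In (b) and (c), Theorem 3.2 allows us to replace $d$ by $\Phi$.

(b) The stated condition and Lemma 4.1(c) give $\Phi(M(\log(e/\varepsilon))^{1/a})\le\varepsilon$ for some $M$ and all $\varepsilon\le1$. This is the required decay. Conversely, suppose $\Phi$ decays at rate $t^a$, and put $L_n=\log(e/\bar\pi_n)$. Then $\Phi(ML_n^{1/a})\le\bar\pi_n^2/e$ for some $M$ and all $n$. Lemma 4.1(a) gives $B_nL_n\le ML_n^{1/a}$.

(c) Since $S_n\ge B_n$, we have $\Phi(B_n)\ge\bar\pi_n$, which proves necessity. Conversely, suppose $B_k\le M\bar\pi_k^{-1/a}$ for all $k$. By Lemma 4.1(b),

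$$S_n\le M\bar\pi_n^{-1/a}+M\int_{\bar\pi_n}^1x^{-1-1/a}dx\le M(1+a)\bar\pi_n^{-1/a}.$$

Since $\log x\le ax^{1/a}$, Lemma 4.1(a) gives $\Phi(M(1+2a)\varepsilon^{-1/a})\le\varepsilon$.

(a) Sufficiency is Theorem 3.3(a). Suppose $X$ is exponentially ergodic. Then $\sup_te^{\varkappa t}\|P^t((0,z),\cdot)-\pi\|_{\rm TV}$ is bounded on a set of $\kappa_0$-measure at least $1/2$. Condition $\kappa_0$ on this set and replace $p$ by $p/2$. Assumption 2.2 still holds, and $d_0$ now decays exponentially. Apply Theorem 3.2 and part (b) with $a=1$.

(d) Sufficiency follows from Theorem 3.3(a), since $B_n\le S_n$. Conversely, uniform convergence implies $\sup_x\mathbb E_x\tau<\infty$. By Lemma 2.3, the sum $\sum_k\pi_kr_k=\sup_nS_n$ is then finite.

(e) We have $\mu_*\pi_k\le\varphi_k\le\mu^*\pi_k$. The lower bound follows from $B_n\ge\bar\pi_n/\varphi_n$. If $M<\infty$, then for $k\le n$,

$$\frac{\bar\pi_n}{\varphi_k}\le\frac M{\mu_*}\cdot\frac{\bar\pi_n}{\bar\pi_k}\le\frac M{\mu_*}\Big(1-\frac1M\Big)^{n-k}.$$

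Summing over $k$ gives the upper bound. ∎

## 4. Appendix

### 4.1. Proof of Lemma 2.1

Fix $n$ and $z_0$. Write $P=P_n^{s_n}$ and $\nu=P(z_0,\cdot)$. Let $k(w,y)$ be a jointly measurable $\nu$-density of the absolutely continuous part of $P(w,\cdot)$. The hypothesis gives $\nu\{y:k(w,y)<1/2\}\le1/5$ for every $w$. By Fubini's theorem and Markov's inequality, the set

$$E=\big\{y:\nu\{w:k(w,y)<1/2\}\le2/5\big\}$$

has $\nu(E)\ge1/2$. For $y\in E$ and every $z$,

$$P\big(z,\{w:k(w,y)\ge1/2\}\big)\ge3/5-1/10=1/2.$$

Thus $P^2(z,\cdot)\ge\frac14\nu(\cdot\cap E)$. This is a minorization of mass at least $1/8$, and one of the same mass holds at every later time.

Take $t_n=2s_n$ for $n\ge1$ and $t_0=2\sup_ns_n$. Then (2.1) holds with $p=\frac18\exp(-\sup_nt_n\Lambda_n)$. Finally, use $t_0$ as the unit of time. ∎

### 4.2. Properties of the function $\Phi$

**Lemma 4.1.** *Let $0<\varepsilon\le e$.*

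*(a) $\Phi(t)\le\varepsilon$ if and only if $S_n+B_n\log(\bar\pi_n/\varepsilon)\le t$ whenever $\bar\pi_n>\varepsilon$.*

*(b) $S_n=B_n+\sum_{k<n}\pi_kr_k$, and $S_l-S_{k-1}\le B_l^*\log(e\bar\pi_k/\bar\pi_l)$ for $1\le k\le l$.*

*(c) If $B_n\le b$ whenever $\bar\pi_n>\varepsilon$, then $\Phi(b\log(e/\varepsilon))\le\varepsilon$.*

*(d) $\Psi(s)\le e\,\Psi(t)^{s/(2t)}+\Psi(t)$ for all $s\ge0$ and $t>0$.*

*Proof.* Part (a) restates (3.1). Summation by parts gives

$$S_l-S_{k-1}=B_l-\bar\pi_kr_{k-1}+\sum_{j=k}^{l-1}\frac{\pi_j}{\bar\pi_j}B_j.$$

Since $\pi_j/\bar\pi_j\le\log(\bar\pi_j/\bar\pi_{j+1})$, part (b) follows. Under the hypothesis of (c), part (b) gives $S_n\le b\log(e/\bar\pi_n)$ whenever $\bar\pi_n>\varepsilon$, so (a) applies.

For (d), put $\delta=\Psi(t)$. By monotonicity we may assume $s\le t$. By (a), $B_n\le2t/\log(1/\delta)$ whenever $\bar\pi_n>\sqrt\delta$. Apply (c) with $\varepsilon=e\delta^{s/(2t)}\ge\sqrt\delta$ to get $\Phi(s)\le e\delta^{s/(2t)}$. Also $e^{-s}\le\delta^{s/t}\le\delta^{s/(2t)}$. ∎

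### 4.3. A renewal lemma

**Lemma 4.2.** *Let $(u_k)$ be the renewal sequence of a positive integer random variable $T$ with finite mean $1/u$. Put $f_k=\mathbb P(T>k)$ and $g_k=u\sum_{j>k}f_j$. If $|u_k-u|$ decays at rate $H$, then so does $g_k$.*

*Proof.* After rescaling the argument of $H$, assume $|u_j-u|\le Me^{-H(j)}$. Put

$$M'=M(H(1)+2)/u,\qquad\eta=\min\big(1/2,\ 1/H(1),\ 1/(4M')\big).$$

Fix an integer $t\ge1/\eta$, and set $s=\eta t$, $\gamma=H(s)/s\le H(1)$ and $\theta=\eta\gamma\le1$. By concavity and monotonicity of $H$, we have $|u_j-u|\le M(e^{-\gamma j}+e^{-H(s)})$ for all $j$.

The identity $\sum_{j\le k}u_jf_{k-j}=1$ gives

$$g_k=\sum_{j=0}^k(u_j-u)f_{k-j}\le M\sum_{j=0}^ke^{-\gamma j}f_{k-j}+\frac Mu\,e^{-H(s)}.\tag{4.1}$$

Let $\Sigma=\sum_{k=0}^te^{\theta k}g_k$ and $E=\sum_{k=0}^te^{\theta k}$. Since $uf_k=g_{k-1}-g_k$ with $g_{-1}=1$, summation by parts gives $u\sum_{k=0}^te^{\theta k}f_k\le1+2\theta\Sigma$. Also,

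$$\sum_{j\ge0}e^{-(\gamma-\theta)j}\le1+2/\gamma\le(H(1)+2)/\gamma.$$

Multiplying (4.1) by $e^{\theta k}$ and summing, we obtain

$$\Sigma\le\frac{M'}\gamma+\frac\Sigma2+\frac Mu\,e^{-H(s)}E.$$

Now $\Sigma\ge g_tE$ and $E\ge(e^{\theta t}-1)/\theta$, while $\theta t=H(s)$. Therefore

$$g_t\le\frac{2M'\eta}{e^{H(\eta t)}-1}+\frac{2M}u\,e^{-H(\eta t)}.\qquad∎$$

## 5. Concluding remarks

For a positive recurrent queue in a uniformly mixing interactive environment, the stationary level probabilities and flows determine which rates of convergence hold. Our results take stability as given. When $\pi$ has no closed form, these two sequences must be estimated or computed.

Two questions remain. First, our lower bound for the emptying time holds at every time, but for the total variation distance we prove sharpness only in the sense of Theorem 3.2 and Remark 3.2. In particular, Theorem 3.3 gives the exponent $c/(1+B)$, and (3.8) shows that the emptying time admits no exponent above $9/(p^4B)$. We do not know whether a similar upper bound holds for the exponent in total variation.

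Second, Assumption 2.2 excludes environments that are exponentially but not uniformly ergodic, such as the Ornstein–Uhlenbeck process. The queue can then cross many levels with almost no chance of regenerating, and Proposition 2.2 would need a substitute.
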